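\documentclass[10pt,twocolumn,letterpaper]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\DeclareMathOperator{\PoM}{PoM}
\DeclareMathOperator{\FF}{FF}
\newcommand{\R}{\mathbb{R}}

\title{One Sum Suffices: A Short Proof of Universal Approximation\\ with the Polynomial Mixer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Polynomial Mixer (PoM) of Picard and Dufour replaces attention by a gated sum over the tokens. Their main theorem says that networks built on it approximate every continuous sequence-to-sequence map in $L^p$, for $1\le p\le\infty$. Their argument goes through contextual mappings and the universality proof for Transformers. We give a one-page proof that uses neither. It shrinks each token towards a point that marks its position, and lets a single mixer of degree one amplify the sum of what remains. Two blocks suffice, with any of the usual activations. For finite $p$ the blocks keep the dimension of the input tokens. For $p=\infty$ we either pad the tokens with zeros, or keep their dimension and take the floor function as the activation of the mixer.
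\end{abstract}

\section{Introduction}

Attention compares all pairs of tokens, whereas the Polynomial Mixer~\cite{pom} passes all information through one shared sum. Picard and Dufour support this design with a universal approximation theorem for the resulting networks, called Polymorphers~\cite[Theorem~2]{pom}. The theorem is restated in~\cite{pom26}.

The difficulty in proving it comes from the residual connection. Each token receives the shared sum on top of its own content, and the next layer has to tell the two apart. Existing proofs for such architectures typically quantize the tokens and check that no two outcomes collide, or else set aside separate coordinates for the sum.

In this paper, we avoid the difficulty by making the content of each token vanish. The sum already describes the whole sequence, so a token only has to remember its position. We therefore store its content in a perturbation of size $t$, give the mixer a gain of $1/t$, and let $t\to0$.

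Our contributions are the following, for sequences of $n$ tokens of dimension $d$:
\begin{itemize}
\item[$\checkmark$] We prove one lemma, which says that two blocks can approximate any continuous function of a sum of token features, with no spare coordinates;
\item[$\checkmark$] We deduce the theorem for all $1\le p\le\infty$, with blocks of width $d$ if $p<\infty$ and of width $nd$ if $p=\infty$;
\item[$\checkmark$] We show separately that width $d$ suffices for $p=\infty$ too if the activation of the mixer, which the statement in~\cite{pom} leaves unspecified, is the floor function.
\end{itemize}

One reading of the theorem is not covered: $p=\infty$ with both width exactly $d$ and continuous activations. We neither prove nor refute it. The argument of~\cite{pom} does not cover it either, since it rests on~\cite{yun}, which treats finite $p$ only.

\section{Related Work}

\paragraph{Contextual mappings}
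Yun et al.~\cite{yun} quantize the input, use attention to give a distinct label to each token of each quantized sequence, and memorize the output for each label. Kajitsuka and Sato~\cite{ks} do the labelling with one attention layer, and Cheng et al.~\cite{cheng} give a criterion for general token mixers. The proof in~\cite{pom} imports the scheme of~\cite{yun} and supplies an informal labelling lemma for PoM. That lemma cannot hold on all of $\R^{d\times n}$ for $n\ge2$, as one output column would then inject an open subset of $\R^{nd}$ continuously into $\R^d$. From this line of work we keep only the idea, due to~\cite{yun}, of separating positions by a large translation.

\paragraph{Sum decompositions}
Writing a target as a function of a sum of features is the idea of Deep Sets~\cite{deepsets}, and goes back to Kolmogorov's superposition theorem. The closest works to ours are Sumformer~\cite{sumformer} and Jiao et al.~\cite{jiao}. Sumformer treats equivariant targets, using either power sums or a scalar code on a grid. It stores the token, its features and their sum in separate coordinates. Jiao et al.\ use attention only to average, and obtain rates for H\"older targets. They need width $d$ and two layers for finite $p$, and a further construction of width $5d\,3^{nd}$ for $p=\infty$. Hong et al.~\cite{hong} and de Feo~\cite{defeo} obtain uniform approximation by simulating ordinary networks inside a Transformer, again in separate coordinates of a widened token.

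The two sum decompositions that we use, by digits and by concatenation, are thus standard. Sending a small signal through an activation and scaling it back is also a known device~\cite{kidger,hong}. What we add is its use to suppress the residual term. The network then needs no collision analysis, no layout of registers and no estimate near the boundaries of grid cells, and one construction serves all $p$. In exchange, we get no rates.

\section{Polynomial Mixer and Polymorpher}

We recall the definitions of~\cite{pom}. On a sequence $Z$ with columns $z_1,\dots,z_n\in\R^m$, a mixer of degree $k$ has output columns
\begin{align}
\PoM(Z)_j&=W_o\left[\sigma(W_sz_j)\odot H(Z)\right],\\
H(Z)&=\sum_{i=1}^n\Big[h(W_1z_i);\dots;\prod_{r=1}^k h(W_rz_i)\Big].
\end{align}
The weights are $W_r\in\R^{D\times m}$, $W_s\in\R^{kD\times m}$ and $W_o\in\R^{m\times kD}$. The sigmoid $\sigma$, the activation $h$ and all products act entrywise. A \emph{block of width $m$} first adds $\PoM(Z)$ to $Z$, and then applies $z\mapsto z+\FF(z)$ to each column. Here $\FF(z)=A\,\tau(Bz+b)+c$ is a two-layer network with any number of hidden units.

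A \emph{Polymorpher of width $d$} adds a learned positional encoding $E=(e_1,\dots,e_n)$ to its input $X\in\R^{d\times n}$ and applies finitely many blocks. For a width $m>d$, we regard $\R^d$ as a subspace of $\R^m$ by padding with zeros, and read the output in the first $d$ rows. This is a special case of the usual linear embedding and readout~\cite{jiao,defeo}.

Except in Proposition~\ref{prop:floor}, we assume that $h$ and $\tau$ are continuous, that $h$ is strictly monotone on some open interval $I$, and that $\tau$ is not a polynomial. This includes ReLU and the GELU used in the code of~\cite{pom}.

We need only one kind of mixer. Take $k=1$, $D=m$, $W_1=\mathrm{Id}$, $W_s=0$ and $W_o=(2/t)\,\mathrm{Id}$ with $t>0$. Since $\sigma(0)=1/2$, the first half of the block becomes
\begin{equation}\label{eq:mix}
z_j\longmapsto z_j+\frac1t\sum_{i=1}^n h(z_i).
\end{equation}

\subsection{Theoretical analysis}

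We first record what the feed-forward layers can do. We use Tietze's extension theorem and the classical theorem of Leshno et al.~\cite{leshno}: if $\tau$ is continuous and not a polynomial, every continuous map $\R^m\to\R^m$ is a limit of two-layer networks, uniformly on compact sets.

\begin{proposition}[Token-wise maps]\label{prop:ff}
Continuous maps into $\R^m$, given on finitely many disjoint compact subsets of $\R^m$, have a common continuous extension $u:\R^m\to\R^m$. This extension is a limit of maps $\mathrm{id}+\FF$, uniformly on compact sets.
\end{proposition}
\begin{proof}
Extend each coordinate by Tietze's theorem, and apply~\cite{leshno} to $u-\mathrm{id}$.
\end{proof}

Fix a compact set $K\subset\R^{d\times n}$ and a cube $Q=[-R,R]^d$, $R\ge1$, with $K\subset Q^n$. We always take $e_j=3Rj\,\bm1$, where $\bm1$ is the all-ones vector, so that the sets $Q+e_j$ are disjoint. With entrywise norms, put
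\begin{equation}
d_p(f,g)=\Big(\int_K\|f(X)-g(X)\|_p^p\,dX\Big)^{1/p}
\end{equation}
for $p<\infty$, and $d_\infty(f,g)=\sup_K\|f-g\|_\infty$. Since $K$ has finite volume, convergence in $d_\infty$ implies convergence in every $d_p$.

\begin{theorem}[Universal approximation]\label{thm:main}
Let $f:K\to\R^{d\times n}$ be continuous, $1\le p\le\infty$ and $\epsilon>0$. Some Polymorpher $g$ with two blocks of degree one satisfies $d_p(f,g)\le\epsilon$. Its width is $d$ if $p<\infty$, and $nd$ if $p=\infty$.
\end{theorem}

The architecture enters the proof only through the following lemma, proved in Appendix~\ref{app:lemma}.

\begin{lemma}[Functions of a sum]\label{lem:sum}
Let $m\ge d$, let $\phi_1,\dots,\phi_n:\R^d\to\R^m$ and $\rho:\R^m\to\R^{d\times n}$ be continuous, and put $S(X)=\sum_j\phi_j(x_j)$. Then $\rho\circ S$ is a uniform limit on $K$ of Polymorphers of width $m$ with two blocks of degree one.
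\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $p=\infty$, take $m=nd$ and let $\phi_j$ copy its argument into the $j$-th group of $d$ coordinates. Then $S(X)$ lists the entries of $X$, so $f=\rho\circ S$ for a Tietze extension $\rho$ of $f$, and Lemma~\ref{lem:sum} applies.

For $p<\infty$, partition $Q$ into $N$ equal cubes, numbered from $0$ to $N-1$, and let $q(x)$ be the number of the cube containing $x$. The base-$N$ digits of
\begin{equation}
T(X)=\sum_{j=1}^nN^{j-1}q(x_j)
\end{equation}
give the cube of every token. For each of the finitely many $s\in T(K)$, pick $X_s\in K$ with $T(X_s)=s$. Let $\rho:\R\to\R^{d\times n}$ be bounded and continuous with $\rho(s)=f(X_s)$. By uniform continuity of $f$, we can fix $N$ so large that $d_p(f,\rho\circ T)\le\epsilon/2$.

The step function $q$ is the limit almost everywhere on $Q$ of continuous functions $q_\ell:\R^d\to\R$, for instance its mollifications. By bounded convergence,
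\begin{equation}
\rho\Big(\sum_{j=1}^nN^{j-1}q_\ell(x_j)\Big)\longrightarrow\rho(T(X))\quad\text{in }d_p.
\end{equation}
Lemma~\ref{lem:sum} applies to each map on the left with $m=d$, the sum being placed in the first coordinate. Hence some Polymorpher is within $\epsilon/2$ of $\rho\circ T$.
\end{proof}

For finite $p$, uniform convergence was lost only in smoothing $q$. An activation with jumps makes this step unnecessary, as Park et al.~\cite{park} observed for narrow feed-forward networks. This gives the following complement, proved in Appendix~\ref{app:floor} and not used above.

\begin{proposition}[No padding]\label{prop:floor}
If $h$ is the floor function, every continuous $f:K\to\R^{d\times n}$ is a limit of one-block Polymorphers of width $d$, in $d_p$ for all $1\le p\le\infty$.
\end{proposition}

\section{Discussion}

Theorem~\ref{thm:main} uses the mixer once, through~\eqref{eq:mix}. It therefore also holds when the sum is replaced by a mean, as in the code of~\cite{pom}, and for the modified mixer of~\cite{pom26}. It shows that neither the gates nor the higher degrees are needed for universality in this form. This says nothing against their practical value, since our construction has large weights and wide feed-forward layers. We leave open whether gates and depth can give uniform approximation in width $d$ with continuous activations.

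\appendix

\section{Proof of Lemma~\ref{lem:sum}}\label{app:lemma}

Switch off the first mixer by taking $W_o=0$, and let the second be~\eqref{eq:mix}. For continuous maps, uniform convergence on compact sets is preserved by composition. By Proposition~\ref{prop:ff}, we may therefore treat the two layers $\mathrm{id}+\FF$ as arbitrary continuous maps, prescribed at will on disjoint compact sets.

Choose distinct points $a_1,\dots,a_n\in I^m$. Multiplying all the $\phi_j$ by a small constant, and undoing this inside $\rho$, we may assume that the compact sets $a_j+S(K)$ are disjoint. So there is a continuous $\beta:\R^m\to\R^m$ with
\begin{equation}
\beta(a_j+s)=\rho(s)_j\qquad(s\in S(K),\ 1\le j\le n),
\end{equation}
where $\rho(s)_j$ is the $j$-th column of $\rho(s)$.

The activation $h$ maps $I$ homeomorphically onto an open interval. Let $h^{-1}$ be its inverse there, applied entrywise. On the disjoint sets $Q+e_j$, let the first token-wise map be
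\begin{equation}
x_j+e_j\longmapsto z_j=h^{-1}\big(h(a_j)+t\,\phi_j(x_j)\big).
\end{equation}
Since $\phi_j$ is bounded on $Q$, this is defined for small $t>0$, and $z_j\to a_j$ uniformly as $t\to0$.

The mixer~\eqref{eq:mix} sends $z_j$ to $z_j+S(X)+c_t$, where $c_t=\frac1t\sum_ih(a_i)$ depends on neither $X$ nor $j$. Let the second token-wise map be $y\mapsto\beta(y-c_t)$. As $t\to0$, the $j$-th output column is
\begin{equation}
\beta(z_j+S(X))\longrightarrow\beta(a_j+S(X))=\rho(S(X))_j .
\end{equation}
The convergence is uniform on $K$, because $\beta$ does not depend on $t$ and is uniformly continuous on bounded sets.\qed

\section{Proof of Proposition~\ref{prop:floor}}\label{app:floor}

It is enough to treat $p=\infty$. Fix $\epsilon>0$ and put $u_j=\lfloor M(x_j+e_j)\rfloor\in\mathbb Z^d$. Take $M\ge1$ so large that $(u_1,\dots,u_n)$ determines $f(X)$ to within $\epsilon/2$. The vectors $u_j$ range over finite sets $U_j$, which are disjoint and do not contain $0$ because $MR\ge1$.

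By interpolation, some polynomial $w$ with $w(0)=0$ sends the points of $\bigcup_jU_j$ to distinct numbers among $1,2,4,\dots$ The binary digits of $T(X)=\sum_jw(u_j)$ then determine $(u_1,\dots,u_n)$.

Let $k$ be the degree of $w$ and $D$ the number of its monomials. If the $r$-th factor of the $a$-th monomial is the $i$-th variable, let row $a$ of $W_r$ be $M$ times the $i$-th basis vector. Set the other rows to zero. Each monomial of $w$, summed over $u_1,\dots,u_n$, is now an entry of $H(X+E)$. So with $W_s=0$ and a suitable $W_o$, the mixer adds $3Rn\,T(X)\bm1$ to every token.

Token $j$ then lies in the cube
\begin{equation}
Q+3R\,\big(j+nT(X)\big)\bm1 .
\end{equation}
Finitely many pairs $(j,T(X))$ occur, and distinct pairs give disjoint cubes. For each $s\in T(K)$, pick $X_s\in K$ with $T(X_s)=s$. By Proposition~\ref{prop:ff}, some $\mathrm{id}+\FF$ is within $\epsilon/2$ of the constant $f(X_s)_j$ on the cube of each pair $(j,s)$. The total error is at most $\epsilon$.\qed

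\end{document}
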